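# THE WORST-CASE STRENGTH OF THE CLIQUE FACETS OF THE THREE-INDEX ASSIGNMENT POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Qi showed that both classes of clique facets of the three-index assignment polytope can be separated in linear time. We ask what these facets achieve in the worst case. For maximization with nonnegative profits, the standard relaxation can overestimate the optimum by a factor of 2. We prove that either class alone reduces this factor to at most $2-\varepsilon$, for an absolute constant $\varepsilon>0$ that we do not make explicit. This follows from an exact formula: whenever the fractional chromatic number of a point of the relaxation exceeds $2-\varepsilon$, it equals the largest weight of a clique of class 3, and can be computed in linear time. We also show that, for each $d\ge3$, the integrality ratio of the clique relaxation of weighted $d$-set packing is strictly below the known bound $(d+1)/2$.

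**Keywords:** Three-index assignment, Facets, Cliques, Integrality ratio, Fractional coloring

## 1. Introduction

Let $I,J,K$ be disjoint sets of $n\ge 3$ *indices* each, and let $S=I\times J\times K$. We regard a triple $s\in S$ as a set of three indices. Given profits $w\ge0$ on $S$, the three-index assignment problem is to choose $n$ disjoint triples of largest total profit:

$$\mathrm{OPT}(w)=\max\{wx: Ax=e,\ x\in\{0,1\}^S\}. \tag{1.1}$$

Here $A$ is the incidence matrix of indices and triples, and $e$ is the all-one vector. Any set of disjoint triples extends to a solution, so (1.1) is also the weighted three-dimensional matching problem. Let

$$P=\{x\ge0:Ax=e\},\qquad P^{\le}=\{x\ge0:Ax\le e\},$$

and let $G_A$ be the intersection graph of the triples. The *weight* of $W\subseteq S$ is $x(W)=\sum_{s\in W}x_s$.

Balas and Saltzman [2] proved that every maximal clique of $G_A$ belongs to one of three classes.

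* *Class 1:* all triples containing a given index.
* *Class 2:* the set $C(r)=\{s:|s\cap r|\ge2\}$, for a triple $r$.
* *Class 3:* choose two indices from each of $I,J,K$, label them 0 and 1, and take the four triples on these six indices whose label sum is even.

For $n\geq 4$, the inequalities $x(C)\le1$ of classes 2 and 3 define facets of the convex hull of the solutions of (1.1) [2]. Balas and Qi [1] separate each class in $O(n^3)$ steps. It is natural to ask how bad a point accepted by their algorithms can be.

The worst ratio of $\max\{wx:x\in P\}$ to $\mathrm{OPT}(w)$ is exactly 2; see Füredi [7] for 0-1 profits, and [3], [8] for the weighted theory. For sets of size $d$, Chan and Lau [3] obtained the bound $(d+1)/2$ after adding all clique inequalities. For arbitrary profits this value also follows from the fractional form of Reed's bound [12, Chapter 21]. Singh and Talwar [15] reach the same value by rounds of Chvátal-Gomory cuts. But for $d=3$ it is still 2.

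Haxell and Narins [10] showed that regular tripartite hypergraphs whose matching number is close to the minimum consist mostly of cliques of class 3. Their theorem concerns cardinality only. Local search beats the factor 2 for arbitrary profits [16], but its guarantee is relative to the integer optimum. We know of no earlier proof that a linear relaxation of polynomial size has ratio below 2 for the weighted problem.

For a graph $G$, let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors of its stable sets. The *fractional chromatic number* of a vector $x\ge0$ is

$$\chi_G(x)=\min\{T\ge0:x\in T\cdot \mathrm{STAB}(G)\}.$$

We write $\chi(x)$ when $G=G_A$. It is the least $T$ such that $wx\le T\cdot\mathrm{OPT}(w)$ for all $w\ge0$. Let $\omega(x)$ be the largest weight of a clique of class 3. Clearly $\chi(x)\ge\omega(x)$.

Section 2 describes two ways of covering a fractional point by stable sets. In Section 3 we combine them to show that, for an absolute constant $\varepsilon>0$,

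$$\chi(x)\le\max\{2-\varepsilon,\ \omega(x)\}\qquad\text{for all }x\in P^{\le}. \tag{1.2}$$

For matchings in graphs, Edmonds' theorem [5] gives the analogous formula with $5/4$ and triangles. It follows from (1.2) that either class of clique facets brings the ratio down to at most $2-\varepsilon$. In Section 4 we improve the bound $(d+1)/2$ for every $d\ge3$. Our constants depend on a theorem of Pippenger and Spencer and are very small. The proofs do not provide a polynomial-time rounding algorithm.

The closed neighborhood of a node $s$ is denoted by $N[s]$. In a hypergraph with edge weights, the *load* of a vertex is the weight of the edges containing it, and the *pair sum* of two vertices is the weight of the edges containing both. For other facets and separation algorithms, see [4] and [9].

## 2. Two Covering Procedures

Let $G$ be a graph with a number $\lambda_s>0$ attached to each node. For a node $s$ and a maximal clique $C\ni s$, define the linear function

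$$\Phi_{s,C}(p)=p(N[s])+\sum_{t\in C}\frac{\lambda_t}{\lambda_s}\,p_t. \tag{2.1}$$

The first procedure and its analysis are those of Molloy and Reed [12, Chapter 21], in the local form due to McDiarmid (see [6]). Our only change is the bias $\lambda$.

**Algorithm 2.1.** Let $p\ge0$. Each node $t$ starts with coverage 0, and is *active* while its coverage is less than $p_t$.

*Step 1.* If no node is active, stop. Otherwise let $M$ be a random maximum-cardinality stable set of the subgraph induced by the active nodes, chosen with probability proportional to $\prod_{t\in M}\lambda_tp_t$.

*Step 2.* Let time run, increasing the coverage of each $t$ at rate $\Pr[t\in M]$, until some node becomes inactive. Go to Step 1. ∎

**Theorem 2.2.** *For every $p\ge0$, $\ \chi_G(p)\le\frac12\max_{s,C}\Phi_{s,C}(p)$.*

*Proof:* Let $T$ be the right-hand side. The algorithm expresses $p$ as a nonnegative combination of stable sets whose coefficients sum to the elapsed time. So it suffices to show that no node is active at time $T$.

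Let $s$ be active, and condition on $M_0=M\setminus N[s]$. Let $W$ be the set of active nodes of $N[s]$ with no neighbor in $M_0$. Then $s\in W$, and $M\cap N[s]$ is a maximum stable set of $W$. If $W$ is not a clique, then $|M\cap N[s]|\ge2$. If $W$ is a clique, then $|M\cap N[s]|=1$, and $s\in M$ with conditional probability at least $\lambda_sp_s/Z$, where $Z=\max_{C\ni s}\sum_{t\in C}\lambda_tp_t$. Hence

$$\mathbf E\,|M\cap N[s]|\ \ge\ 2-\frac{Z}{\lambda_sp_s}\Pr[s\in M].$$

If $s$ is still active at time $T$, integration over $[0,T]$ gives $p(N[s])>2T-Z/\lambda_s$. This contradicts the definition of $T$. ∎

The bound can be improved by first spending a little time on a point that does well wherever the bound is nearly attained.

**Corollary 2.3.** *Let $\Delta,\gamma\in(0,1]$, and let $y\in\mathrm{STAB}(G)$ satisfy $y\le x$. Suppose that $\Phi_{s,C}(x)\le B$ for all $s,C$, and that $\Phi_{s,C}(y)\ge2+\gamma$ whenever $\Phi_{s,C}(x)>B-\Delta$. Then $\chi_G(x)\le B/2-\gamma\Delta/6$.*

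*Proof:* Put $\tau=\Delta/3$. Whether or not $\Phi_{s,C}(x)>B-\Delta$, we have $\Phi_{s,C}(x-\tau y)\le B-(2+\gamma)\tau$. By Theorem 2.2,

$$\chi_G(x)\le\tau+\chi_G(x-\tau y)\le B/2-\gamma\tau/2.\qquad ∎$$

The second procedure supplies $y$. It covers a thinly spread part of a fractional matching almost completely, while retaining a fixed fraction of the rest. It is essential that this fraction does not depend on the accuracy $\zeta$.

**Theorem 2.4.** *For every $d\ge2$ and $0<\zeta\le\frac12$ there is a rational $\beta=\beta(d,\zeta)>0$ with the following property. Let $z\ge0$ be a weighting, with loads at most 1, of a hypergraph whose edges are nonempty, have at most $d$ vertices, and may be repeated. Let $L$ be a set of edges such that the restriction of $z$ to $L$ has pair sums at most $\beta$. Then the vector*

$$y_t=(1-\zeta)z_t\quad(t\in L),\qquad y_t=\frac{z_t}{3d}\quad(t\notin L)$$

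*is a convex combination of matchings.*

We need the following theorem of Pippenger and Spencer [13], in the form contained in Kahn [11].

**Lemma 2.5.** *For every $d\geq 2$ and $\nu>0$ there are $\beta_0>0$ and $D_0$ such that the following holds for $D\ge D_0$. If a $d$-uniform hypergraph, with repeated edges allowed, has every vertex in at most $D$ edges and every pair of vertices in at most $\beta_0D$ edges, then its edges can be partitioned into at most $(1+\nu)D$ matchings.* ∎

Consequently, if a weighting $z'$ of edges of size at most $d$ has loads at most 1 and pair sums at most $\beta_0$, then $z'/(1+\nu)$ is a convex combination of matchings. To see this, take $\lfloor Dz'_t\rfloor$ copies of each edge $t$, fill each copy to size $d$ with new vertices, and let $D\to\infty$.

*Proof of Theorem 2.4:* Put $\nu=\zeta/3$, and choose $\beta$ with $3\beta\le\beta_0$ and $18d^2\beta\le\nu^3$. Mark each edge $t\notin L$ independently with probability $1-\exp(-z_t/d)$. Let $M_1$ consist of the marked edges that meet no other marked edge. The edges meeting a given edge have weight at most $d$, and $1-\exp(-u)\ge u\exp(-u)$. Therefore

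$$\Pr[t\in M_1]\ge\frac{z_t}{d}\exp(-1)\ge\frac{z_t}{3d}\qquad(t\notin L).$$

Call a vertex, or an edge of $L$, *free* if it meets no marked edge. An edge $t\in L$ is free with probability $\pi_t\ge\exp(-1)$. Put $Z_t=z_t/\pi_t$ if $t$ is free, and $Z_t=0$ otherwise. Then $\mathbf EZ_t=z_t$ and $Z_t\le3z_t$.

Fix a vertex $v$, and let $h$ be the weight of the edges outside $L$ that contain it. The $Z$-load of $v$ is zero unless $v$ is free, so condition on $v$ being free. For $t\in L$ containing $v$, let $W_t$ be the set of edges outside $L$ that meet $t$ and avoid $v$. Then $Z_t=\exp(h/d)z_tX_t$, where $X_t=\exp(z(W_t)/d)$ if no edge of $W_t$ is marked, and $X_t=0$ otherwise. Since $\mathbf EX_t=1$, the load of $v$ has conditional mean at most $(1-h)\exp(h/d)\le1$. Moreover,

$$\mathrm{Cov}(X_t,X_{t'})=\exp\big(z(W_t\cap W_{t'})/d\big)-1\le\tfrac2d\,z(W_t\cap W_{t'}).$$

For a fixed edge $g$, the edges $t$ with $g\in W_t$ contain $v$ and another vertex belonging to $g$. They therefore have weight at most $d\beta$. So the conditional variance of the load is at most

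$$\exp(2/d)\,\frac2d\sum_gz_g\Big(\sum_{t:\,g\in W_t}z_t\Big)^2\le6\beta\sum_tz_t\,z(W_t)\le6d\beta .$$

Call $v$ *overloaded* if its $Z$-load exceeds $1+\nu$. By Chebyshev's inequality, this has probability at most $6d\beta/\nu^2$.

Put $Z'_t=0$ if $t$ contains an overloaded vertex, and $Z'_t=Z_t/(1+\nu)$ otherwise. Then $Z'$ has loads at most 1 and pair sums at most $3\beta$. By Lemma 2.5, given the marks, there is a random matching $M_2$ with marginals $Z'/(1+\nu)$. Its edges are free, so $M_1\cup M_2$ is a matching. For $t\in L$,

$$\Pr[t\in M_2]\ge z_t\,\frac{1-18d^2\beta/\nu^2}{(1+\nu)^2}\ge(1-3\nu)z_t .$$

Thus the marginals of $M_1\cup M_2$ are at least $y$. Since subsets of matchings are matchings, the theorem follows. ∎

## 3. Cliques of the Three-Index Problem

Fix the constants

$$\theta=10^{-3},\quad \zeta=10^{-4},\quad \delta=\min\{\zeta,\ \beta(3,\zeta)/36\},\quad \Delta=\delta\zeta/8,\quad \varepsilon=\Delta/120 .$$

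**Theorem 3.1.** *For every $n\ge3$ and every $x\in P^{\le}$,*

$$\omega(x)\le\chi(x)\le\max\{2-\varepsilon,\ \omega(x)\}.$$

With a suitable bias, Theorem 2.2 gives the bound 2, and comes close to it in only three situations, one for each class of cliques. We remove the offending cliques of class 3, treat the other two situations by Corollary 2.3, and then put the removed cliques back. This takes four lemmas.

Call a clique $F$ of class 3 *full* if $x(F)>2-\theta$, and let $V(F)$ be its set of six indices. Let $\bar x$ be obtained from $x$ by setting to zero the components of all triples in full cliques.

**Lemma 3.2.** *Each triple $s$ of a full clique has $x_s>\frac13$, and distinct full cliques have no index in common. If $F$ is full, the triples meeting $V(F)$ have $\bar x$-weight less than $3\theta$.*

*Proof:* Any two triples of $F$ share an index, so any three have weight at most $\frac32$. Hence each has weight more than $\frac12-\theta>\frac13$. An index lies in at most two such triples, and each index of $V(F)$ lies in two triples of $F$. So two full cliques with a common index share both triples through it. Repeating the argument at the indices of these triples shows that the cliques coincide. Finally, the $\bar x$-loads on $V(F)$ sum to at most $6-3x(F)<3\theta$. ∎

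In the next three lemmas, and in the definitions preceding them, weights, loads and pair sums refer to $\bar x$. Call an index *special* if it lies in $V(F)$ for a full clique $F$. Obtain a graph $G$ from $G_A$ by also joining any two triples that meet the same such set $V(F)$. Neighborhoods are now taken in $G$. By Lemma 3.2,

$$\text{the neighbors of a triple that are disjoint from it have weight at most }9\theta. \tag{3.1}$$

If the three pair sums of a triple $s$ are $b_1,b_2,b_3$, put

$$\eta_s=b_1+b_2+b_3-\bar x_s,\qquad \lambda_s=\frac1{3+2\eta_s}.$$

Each $b_l$ is at least $\bar x_s$. Hence $\eta_s$ is at least the sum of any two of them, and $\eta_s\ge2\bar x_s$.

By inclusion and exclusion, the triples meeting $s$ have weight equal to the sum of the three loads of $s$, minus $\eta_s$. It follows that $\bar x(N[s])\le3-\eta_s$. Indeed, if $s$ has no special index, it has no new neighbors. If it has one, then $\bar x(N[s])\le2+3\theta-\eta_s+9\theta$. Writing $m(C)=\sum_{t\in C}\lambda_t\bar x_t$, we obtain

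$$\Phi_{s,C}(\bar x)\le3-\eta_s+(3+2\eta_s)\,m(C). \tag{3.2}$$

The right-hand side is nonincreasing in $\eta_s$ when $m(C)\le\frac12$. We also use the increasing concave function $\varphi(a)=a/(3+2a)$. A set of triples of weight $a$ that contain a common pair contributes at most $\varphi(a)$ to $m(C)$.

Call a triple $t$ *light* if $\eta_t<\delta$. Call $t\in C(r)\setminus\{r\}$ *thin for $r$* if both pairs of $t$ not contained in $r$ have sum less than $\delta$. Call $r$ a *triangle* if, for each of its three pairs, the triples that contain the pair and are thin for $r$ have weight more than $\frac12-2\zeta$.

**Lemma 3.3.** *There is a $y\in\mathrm{STAB}(G)$ with $\bar x/15\le y\le\bar x$ such that*

*(i) $y_t\ge(1-13\zeta)\bar x_t$ if $t$ is light;*

*(ii) $y_t\ge\frac23(1-13\zeta)\bar x_t$ if $t$ is thin for a triangle.*

*Proof:* Let $v$ be an index of a triangle $r$. The thin triples through $v$ have weight more than $1-4\zeta$, so the other triples through $v$ have weight less than $4\zeta$. If $u\notin r$, then either the pair sum of $u,v$ is less than $\delta$, or no thin triple contains both. In either case this pair sum is less than $4\zeta$. It follows that distinct triangles are disjoint. By Lemma 3.2, they contain no special index.

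Form a hypergraph by merging the indices of each triangle into one vertex, and the indices of each full clique into one vertex. Its edges are the images of the triples, and its matchings are stable sets of $G$. Put

$$z_t=\frac{2\bar x_t}{3(1+12\zeta)}\ \text{ if }t\in C(r)\text{ for some triangle }r,\qquad z_t=\frac{\bar x_t}{1+12\zeta}\ \text{ otherwise.}$$

For a triangle $r$ we have $\bar x(C(r))\le\frac32$, and the triples meeting $r$ in exactly one index have weight at most $12\zeta$. A merged full clique has load at most $3\theta$. So all $z$-loads are at most 1.

Let $L$ consist of the light triples and the triples that are thin for a triangle. If the image of $t\in L$ contains two given vertices, then $t$ contains an index from the preimage of each, and this pair of indices has sum less than $\delta$. There are at most 36 such pairs. Hence the restriction of $z$ to $L$ has pair sums at most $36\delta\le\beta(3,\zeta)$.

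Take $y$ from Theorem 2.4. Then $\bar x/15\le z/9\le y\le z\le \bar x$. A light triple lies in no $C(r)$ with $r$ a triangle, and $(1-\zeta)/(1+12\zeta)\ge1-13\zeta$. This gives (i) and (ii). ∎

**Lemma 3.4.** *If a maximal clique $C$ of $G$ contains two disjoint triples, then $\Phi_{s,C}(\bar x)\le3.9$ for all $s\in C$.*

*Proof:* Let $f,f'\in C$ be disjoint. Each has a special index, so we can choose two indices of each that include all its nonspecial ones. By the symmetry of $I,J,K$, assume that the chosen indices are $i\in I$, $j\in J$ for $f$, and $i'\in I$, $v\in J\cup K$ for $f'$.

Let $C_1$ consist of the triples of $C$ that meet $V(F)$ for some full $F$ whose index set is met by $f$ or $f'$. Then $\bar x(C_1)\le18\theta$. Every triple of $C_2=C\setminus C_1$ meets both $f$ and $f'$ in chosen indices. It therefore contains one of the three pairs $\{i,v\}$, $\{j,v\}$, $\{i',j\}$.

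We claim that $\bar x(C_2)\le1+18\theta$. Let $X$ be the set of triples of $C_2$ avoiding $j$; these contain $i$ and $v$. Let $Y$ be the set of those avoiding $v$; these contain $i'$ and $j$. If $X$ or $Y$ has weight at most $9\theta$, the rest of $C_2$ has a common index, and the claim follows.

Otherwise, by (3.1), some $t\in X$ meets some $t'\in Y$. They differ in $I$ and in $J$, so they share an index $k\in K$. As $v\in t\setminus t'$, we have $v\in J$. Thus $C_2=X\cup Y$, $t=(i,v,k)$ and $t'=(i',j,k)$. Now $t'$ is the only triple of $Y$ meeting $t$, and $t$ is the only triple of $X$ meeting $t'$. By (3.1), $\bar x(C_2)\le\bar x_t+\bar x_{t'}+18\theta\le1+18\theta$, as claimed.

Partition $C_2$ into three sets, each with a common pair. By concavity,

$$m(C)\le6\theta+3\varphi\big((1+18\theta)/3\big)<0.3 .$$

The lemma follows from (3.2). ∎

Call $(s,C)$ *critical* if $\Phi_{s,C}(\bar x)>4-\Delta$.

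**Lemma 3.5.** *For every maximal clique $C$ of $G$ and every $s\in C$, we have $\Phi_{s,C}(\bar x)\le4$. If $(s,C)$ is critical, then either*

*(i) the light triples of $C$ have weight more than $1-\zeta$; or*

*(ii) $C=C(r)$ for a triangle $r$.*

*Proof:* By Lemma 3.4, we may assume that $C$ is a clique of $G_A$, and then it is maximal in $G_A$. Write $\Phi=\Phi_{s,C}(\bar x)$.

*Class 1.* Let $\ell$ be the weight of the light triples of $C$. Since $\bar x(C)\le1$,

$$3m(C)\le\ell+(1-\ell)\frac3{3+2\delta}\le1-\frac\delta2(1-\ell).$$

By (3.2), $\Phi\le4-\frac\delta2(1-\ell)$. So $\Phi\le4$, and (i) holds in the critical case.

*Class 2.* Let $C=C(r)$. Partition $C$ into three parts according to the pair of $r$ that a triple contains, numbering the pairs and placing $r$ so that the first part contains both $s$ and $r$. Let the parts have weights $a_1,a_2,a_3$. Any two parts have a common index, so any two of these weights sum to at most 1.

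For $t\in C$, let $\xi_t$ be the larger of the sums of its two pairs other than the pair of its part. If $t$ is in part $l$, then $\eta_t\ge a_l+\xi_t$. As $a_l,\xi_t\le1$, this gives $\lambda_t\le\frac1{3+2a_l}-\frac2{35}\xi_t$. With $\Xi=\sum_{t\in C}\bar x_t\xi_t$, we get

$$m(C)\le\varphi(a_1)+\varphi(a_2)+\varphi(a_3)-\tfrac2{35}\Xi\le3\varphi(\tfrac12)=\tfrac38 .$$

We may therefore replace $\eta_s$ by $a_1$ in (3.2), obtaining

$$\Phi\le3+(3+2a_1)\big(\varphi(a_2)+\varphi(a_3)\big)-\tfrac16\Xi .$$

Put $\mu=a_1-\frac12$ and $q=1-a_2-a_3$. Then $q\ge\max\{0,2\mu\}$. The tangent to $\varphi$ at $\frac12$ gives $\varphi(a_2)+\varphi(a_3)\le\frac14-\frac3{16}q$. Hence

$$\Phi\le4+\frac\mu2-\frac{9q}{16}-\frac\Xi6\le4-\frac{q+|\mu|}8-\frac\Xi6 .$$

Thus $\Phi\le4$. In the critical case $q+|\mu|<\zeta$ and $\Xi<\delta\zeta$. Since $a_2,a_3\ge a_1-q$, all three parts have weight more than $\frac12-\zeta$. The triples with $\xi_t\ge\delta$ have weight less than $\zeta$, and they include $r$, because $\xi_r\ge a_2$. All other triples of $C$ are thin for $r$. So $r$ is a triangle.

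*Class 3.* By construction $\bar x(C)\le2-\theta$. Put $a=\bar x_s$ and $b=\bar x(C\setminus\{s\})\le\frac32$. Since $\eta_t\ge2\bar x_t$, we have $\lambda_t\bar x_t\le\bar x_t/(3+4\bar x_t)$. The tangent to this concave function at $\frac12$ gives

$$m_0:=\sum_{t\in C\setminus\{s\}}\lambda_t\bar x_t\le\tfrac3{10}-\tfrac3{25}\big(\tfrac32-b\big).$$

As $m_0<\frac12$ and $\eta_s\ge2a$,

$$\begin{aligned}\Phi&\le3-\eta_s+a+(3+2\eta_s)m_0\ \le\ 3-a+(3+4a)m_0\\&\le\tfrac{39}{10}+\tfrac a5-\tfrac9{25}\big(\tfrac32-b\big)\ \le\ \tfrac{18}5+\tfrac{a+b}5\ \le\ 4-\tfrac\theta5 .\end{aligned}$$

So $(s,C)$ is not critical. ∎

*Proof of Theorem 3.1:* Only the upper bound needs proof. We first show that $\chi_G(\bar x)\le2-\varepsilon$. Take $y$ from Lemma 3.3, and let $(s,C)$ be critical. The vector $y-\bar x/15$ is nonnegative, and each $t\in C$ has coefficient $1+\lambda_t/\lambda_s$ in (2.1). Hence, for every $D\subseteq C$,

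$$\Phi_{s,C}(y)\ge\frac{4-\zeta}{15}+\sum_{t\in D}\Big(y_t-\frac{\bar x_t}{15}\Big)\Big(1+\frac{\lambda_t}{\lambda_s}\Big). \tag{3.3}$$

In case (i) of Lemma 3.5, let $D$ be the set of light triples of $C$. For these, $\lambda_t/\lambda_s\ge3/(3+2\delta)\ge1-\zeta$. So

$$\Phi_{s,C}(y)\ge\tfrac{4-\zeta}{15}+\big(1-13\zeta-\tfrac1{15}\big)(1-\zeta)(2-\zeta)>2+\tfrac1{20}.$$

In case (ii), let $D$ be the set of triples that are thin for $r$. Its weight exceeds $\frac32-6\zeta$. Every pair sum of $r$ exceeds $\frac12-2\zeta$. It is also at most $\frac12+2\zeta$, because the thin triples of another pair use more than $\frac12-2\zeta$ of the load of the common index. Therefore $\eta_s\ge\frac12-2\zeta$, while $\eta_t\le\frac12+4\zeta$ for $t\in D$. Thus $\lambda_t/\lambda_s\ge1-3\zeta$, and

$$\Phi_{s,C}(y)\ge\tfrac{4-\zeta}{15}+\big(\tfrac23(1-13\zeta)-\tfrac1{15}\big)\big(\tfrac32-6\zeta\big)(2-3\zeta)>2+\tfrac1{20}.$$

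Corollary 2.3, with $B=4$ and $\gamma=\frac1{20}$, now gives $\chi_G(\bar x)\le2-\varepsilon$.

It remains to restore the full cliques. Let $T=\max\{2-\varepsilon,\omega(x)\}$. We can assign a stable set of $G$ to each moment of $[0,T]$, in a piecewise constant way, so that each triple $s$ is used for time exactly $\bar x_s$. Triples with $\bar x_s=0$ are never used.

Fix a full clique $F$. Call $f\in F$ *available* at a given moment if it is disjoint from all triples then in use. By the definition of $G$, at most one triple $t$ in use meets $V(F)$, and $t\notin F$. The set $t\cap V(F)$ is therefore contained in a triple on $V(F)$ with odd label sum. The complementary triple on $V(F)$ belongs to $F$ and is available. So at every moment some member of $F$ is available. By Lemma 3.2, all four are available except during a time less than $3\theta$.

It follows that, for every nonempty $F'\subseteq F$, some member of $F'$ is available during a time at least $x(F')$. For $F'=F$ this holds because $T\ge\omega(x)$. Otherwise it holds because $x(F')\le\frac32\le T-3\theta$. By the supply-demand form of Hall's theorem, there are disjoint sets of moments, of measure $x_f$ for each $f\in F$, at which $f$ is available. Add $f$ at these moments.

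Distinct full cliques have no common index, so this can be done for all of them at once. At every moment the triples in use are disjoint, and each $s$ is now used for time $x_s$. Hence $\chi(x)\le T$. ∎

**Corollary 3.6.** *Suppose that $x\in P^{\le}$ satisfies all clique inequalities of class 2, or all clique inequalities of class 3. Then $wx\le(2-\varepsilon)\,\mathrm{OPT}(w)$ for every $w\ge0$.*

*Proof:* The inequalities of class 3 say that $\omega(x)\le1$. Any three triples of a clique of class 3 lie in $C(r)$, where $r$ is complementary to the fourth. So the inequalities of class 2 imply $\omega(x)\le\frac43$. In both cases $\chi(x)\le2-\varepsilon$. ∎

In particular, the $n^3$ inequalities of class 2, one for each variable, are enough.

**Corollary 3.7.** *For a given $x\in P^{\le}$, one can in $O(n^3)$ arithmetic steps either compute $\chi(x)$ exactly or conclude that $\chi(x)\le2-\varepsilon$.*

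*Proof:* By Theorem 3.1, it suffices to list the cliques of class 3 of weight more than $2-\varepsilon$. These are full, so their triples have $x_s>\frac13$. One pass through $x$ finds the at most $3n$ triples with this property. Each meets at most three others, and we test whether it forms such a clique with them. ∎

The threshold $2-\varepsilon$ in Theorem 3.1 cannot be replaced by a number below $\frac32$. To see this, give weight $1/(2n-2)$ to each triple of $C(r)\setminus\{r\}$. Then $x\in P^{\le}$ and $\omega(x)\le1$, while $\chi(x)=\frac32$.

Even with both classes of facets, the ratio is at least $\frac43$. For $n=4$, give weight $\frac14$ and profit 1 to the triples with $i+j+k\equiv0\pmod4$, and weight and profit 0 to the others. No clique contains more than four of these triples. No four of them are disjoint, since $3(0+1+2+3)\not\equiv0\pmod 4$. We do not know the best constant in either statement.

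## 4. Cliques of Other Hypergraphs

For larger sets the cliques have no comparably simple classification. If all clique inequalities are imposed, however, none is needed.

**Theorem 4.1.** *For every $d\ge3$ there is an $\varepsilon_d>0$ with the following property. Let $G$ be the intersection graph of a finite family of nonempty sets of size at most $d$, and let $x\ge0$ satisfy $x(C)\le1$ for every clique $C$ of $G$. Then*

$$\chi_G(x)\le\frac{d+1}2-\varepsilon_d .$$

*In particular, for nonnegative profits the clique relaxation of $d$-set packing has integrality ratio at most $(d+1)/2-\varepsilon_d$.*

*Proof:* Adding new vertices, we may assume that all sets have size $d$. All loads are at most 1. For this proof, put

$$\zeta=\tfrac1{50},\qquad\delta=\min\{1,\beta(d,\zeta)\},\qquad\Delta=\delta\zeta/3,\qquad c=\tfrac1{3d}.$$

Let $\sigma_s$ be the weight of the sets that have at least two vertices in common with $s$. Summing the loads of the vertices of $s$ gives $x(N[s])\le d-\sigma_s$.

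Let $L=\{s:\sigma_s<\delta\}$. The restriction of $x$ to $L$ has pair sums less than $\delta$. So Theorem 2.4 provides $y\in\mathrm{STAB}(G)$ equal to $(1-\zeta)x$ on $L$ and to $cx$ elsewhere.

Put $\lambda_s=1+\delta/2$ for $s\in L$, and $\lambda_s=1$ otherwise. If $s\notin L$, then

$$\Phi_{s,C}(x)\le d-\delta+1+\delta/2\le d+1-\Delta .$$

If $s\in L$ and $\ell=x(C\cap L)$, then

$$\Phi_{s,C}(x)\le d+\ell+\frac{1-\ell}{1+\delta/2}\le d+1-\frac\delta3(1-\ell).$$

Thus $\Phi_{s,C}(x)\le d+1$ in all cases. If $\Phi_{s,C}(x)>d+1-\Delta$, then $s\in L$ and $\ell>1-\zeta$. In that case, as in (3.3),

$$\Phi_{s,C}(y)\ge c\,(d+1-\zeta)+2(1-\zeta-c)(1-\zeta)\ge2+c\,(d-1)-5\zeta>2+\tfrac1{10}.$$

Corollary 2.3 gives the theorem with $\varepsilon_d=\Delta/60$. ∎

## REFERENCES

[1] E. Balas and L. Qi, "Linear-time separation algorithms for the three-index assignment polytope", *Discrete Applied Math.* 43 (1993) 1-12.

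[2] E. Balas and M. J. Saltzman, "Facets of the three-index assignment polytope", *Discrete Applied Math.* 23 (1989) 201-229.

[3] Y. H. Chan and L. C. Lau, "On linear and semidefinite programming relaxations for hypergraph matching", *Math. Programming* 135 (2012) 123-148.

[4] T. Dokka, I. Mourtos and F. C. R. Spieksma, "Fast separation for the three-index assignment problem", *Math. Programming Computation* 9 (2017) 39-59.

[5] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices", *J. Res. Nat. Bur. Standards* 69B (1965) 125-130.

[6] K. Edwards and A. D. King, "A superlocal version of Reed's conjecture", *Electronic J. Combin.* 21 (2014), Paper 4.48.

[7] Z. Füredi, "Maximum degree and fractional matchings in uniform hypergraphs", *Combinatorica* 1 (1981) 155-162.

[8] Z. Füredi, J. Kahn and P. D. Seymour, "On the fractional matching polytope of a hypergraph", *Combinatorica* 13 (1993) 167-180.

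[9] G. Gwan and L. Qi, "On facets of the three-index assignment polytope", *Australasian J. Combin.* 6 (1992) 67-87.

[10] P. Haxell and L. Narins, "A stability theorem for matchings in tripartite 3-graphs", *Combin. Probab. Comput.* 27 (2018) 774-793.

[11] J. Kahn, "Asymptotically good list-colorings", *J. Combin. Theory Ser. A* 73 (1996) 1-59.

[12] M. Molloy and B. Reed, *Graph Colouring and the Probabilistic Method*, Springer, Berlin, 2002.

[13] N. Pippenger and J. Spencer, "Asymptotic behavior of the chromatic index for hypergraphs", *J. Combin. Theory Ser. A* 51 (1989) 24-42.

[14] B. Reed, "$\omega$, $\Delta$, and $\chi$", *J. Graph Theory* 27 (1998) 177-212.

[15] M. Singh and K. Talwar, "Improving integrality gaps via Chvátal-Gomory rounding", in: *Proc. APPROX-RANDOM 2010*, Lecture Notes in Computer Science 6302, 366-379.

[16] T. Thiery and J. Ward, "An improved approximation for maximum weighted $k$-set packing", in: *Proc. SODA 2023*, 1138-1162.
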